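\documentclass[11pt]{article}
\usepackage{fullpage,times,amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}
\DeclareMathOperator{\Rad}{Rad}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}

\title{On the Reach and Limits of Semidefinite Relaxations\\ for Learning Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training a one-hidden-layer ReLU network of unbounded width is a convex problem with excellent sample complexity, but its feasible set has no known short description. Bach (2017) asked whether a tractable convex relaxation can keep the statistical guarantee. We prove, with no complexity assumptions, that no linear or semidefinite relaxation of polynomial size can. This holds for standard Gaussian inputs, and the relaxation may depend on the inputs arbitrarily. For $n$ inputs in $\reals^d$, the networks have Rademacher complexity $O(\sqrt{d/n})$, whereas the best relaxation of size between $5n$ and $\exp(d^{1/4})$ has Rademacher complexity $\Theta(\log d/\log n)$. A linear program based on polynomials attains this rate. For every $n\ge d^2$ and every size $R\ge n$, we prove a lower bound of order $d^{-2}\exp(-O(\sqrt{\log n\log R/d}))$. It follows that least squares with any convex regularizer that has a small semidefinite description fails to learn a \emph{single neuron} from polynomially many noisy examples. The proofs extend the sawtooth argument that Yehudai and Shamir used against random features.
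\end{abstract}

\section{Introduction}

Convex relaxation has been one of the most dependable tools of learning theory. Sparse vectors and low-rank matrices form non-convex classes, yet each lies inside a simple convex set that is statistically almost as small. It is natural to hope for a similar treatment of neural networks.

Half of that program has been carried out. Given inputs $x_1,\dots,x_n\in\reals^d$, the predictions of single ReLU neurons form the set
\begin{equation}\label{eq:N}
\Ncal=\Big\{\big([\inner{w,x_i}+b]_+\big)_{i=1}^n~:~\norm{w}\le1,\ |b|\le1\Big\}\subset\reals^n .
\end{equation}
Networks of any width whose output weights have $\ell_1$ norm at most one make up the convex set $\conv(\pm\Ncal)$ \cite{bengio,bach}. Its statistical size is measured by the Rademacher complexity
\[
\Rad(K)=\frac1n\,\E_\xi\sup_{v\in K}\inner{\xi,v},\qquad \xi\text{ uniform on }\{\pm1\}^n,
\]
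which is $O(\sqrt{d/n})$ for Gaussian inputs. The missing half is computational. Bach \cite{bach} proposed optimizing over a larger, tractable set $K$, and showed that the generalization bounds survive if $K$ correlates little with random labels. The semidefinite relaxations he constructed only gave guarantees exponential in $d$, and he left open whether strong enough relaxations exist.

We answer this question negatively for all semidefinite relaxations. Let the inputs be standard Gaussian, with $n\ge d^2$. With high probability, the following bounds hold simultaneously for every $K\supseteq\Ncal$ that is described by a semidefinite program of size $R\ge n$:
\begin{align}
\Rad(K)&\ge c\,\frac{\log d}{\log n} &&\text{if } R\le\exp(d^{1/4}),\label{eq:intro1}\\
\Rad(K)&\ge \frac{c}{d^2}\exp\Big(-C\sqrt{\tfrac{\log n\,\log R}{d}}\Big)&&\text{for every } R.\label{eq:intro2}
\end{align}
The first bound is matched, up to a constant factor, by a linear program with $4n+1$ inequalities. In this range, therefore, $d^{\Theta(1/\epsilon)}$ examples are necessary and sufficient to reach complexity $\epsilon$. By the second bound, a relaxation of size $n^{O(1)}$ cannot converge faster than $n^{-O(1/\sqrt d)}$, so the curse of dimensionality returns to the exponent.

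The failure is visible in the estimators themselves. We show that for every convex regularizer with a small semidefinite description, regularized least squares has error $\Omega((\log d/\log n)^2)$ on noisy labels generated by some single neuron. This is a constant whenever $n=\mathrm{poly}(d)$, although a single neuron can be learned in polynomial time by other means \cite{glm}.

Our starting point is an idea of Yehudai and Shamir \cite{ys}. A rapidly oscillating sawtooth is a short signed combination of shifted ReLUs, so a linear method that handles neurons must also handle sawtooth functions. These are nearly orthogonal in different directions, which defeats random features. We use the same reduction with a stronger property than orthogonality: on a \emph{fixed} sample, an oscillating function in a random direction generates labels that are almost $t$-wise independent for large $t$. A small semidefinite program that fits such labels must also fit pure noise. The sharp rate comes from a small correction to the oscillating function, which makes the frequency $\sqrt{\log n/\log d}$ sufficient.

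Two limits of the results should be kept in mind. They concern convex programs, and do not rule out general polynomial-time algorithms. Also, for polynomial size and accuracy $d^{-3}$, they show that $\exp(\Omega(\sqrt d\log d))$ examples are needed, while the best upper bound we know is $\exp(O(d\log d))$. We leave this gap open.

\subsection*{Related Work}

\textbf{Convex Neural Networks.} Pilanci and Ergen \cite{pe} gave exact convex formulations of size $n^{O(d)}$. Kim and Pilanci \cite{kp} showed that a subsampled formulation approximates the training objective within a factor $O(\sqrt{\log n})$ on Gaussian inputs, when $n$ is proportional to $d$. On the negative side, training is NP-hard on worst-case data (see \cite{wp}). Agnostic learning of a ReLU on Gaussian inputs is hard for statistical queries \cite{dkpz} and under lattice assumptions \cite{dkr}. The programs considered here are tailored to the sample with unlimited computation, and we know of no earlier unconditional lower bound on their Rademacher complexity.

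\textbf{Kernels and Polynomials.} The lower bound of \cite{ys}, strengthened in \cite{kms}, applies to linear spans and Hilbert norms. Ours also applies to sparsity penalties, nuclear norms and sum-of-squares norms. Our upper bound follows the approach of $L_1$ polynomial regression \cite{kkms}; polynomial approximation was applied to Bach's problem in \cite{gkkt}. Bounded functions orthogonal to low-degree polynomials were used as hard label distributions in \cite{dkpz}.

\textbf{The Size of Semidefinite Programs.} The statistical cost of particular relaxations was studied in \cite{cj,bm}. Superpolynomial lower bounds for arbitrary semidefinite formulations of explicit combinatorial problems begin with \cite{lrs}, and average-case bounds for linear programs appear in \cite{bcr}. The closest work is recent. Kothari and Lin \cite{kl} obtained exponential bounds for constraint satisfaction by applying noise to a semidefinite factorization, and \cite{bi} derives exponential bounds from bounded independence. Proposition \ref{prop:fool} is a version of that principle, for which we claim no priority. We include a short self-contained proof of the form we need. Our contribution is the construction of such independence from neurons on Gaussian samples, the resulting rates, and the consequence for learning.

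\subsection*{Notation}

The letters $c,C$ denote positive universal constants that may change between occurrences. Throughout, $d$ exceeds a universal constant, $n\ge d^2$, and $x_1,\dots,x_n$ are independent $N(0,I_d)$ vectors forming the rows of $X$. We write $B(r)$ for the centered Euclidean ball of radius $r$ in $\reals^n$, and $h_K(y)=\sup_{v\in K}\inner{y,v}$.

We use the following fact \cite{ds}. For $s\le p$, with probability at least $1-2e^{-y^2/2}$, all singular values of a $p\times s$ standard Gaussian matrix lie in
\begin{equation}\label{eq:ds}
\big[\sqrt p-\sqrt s-y,\ \sqrt p+\sqrt s+y\big].
\end{equation}
Call $x_i$ \emph{typical} if $\sqrt d/2\le\norm{x_i}\le2\sqrt d$. Call the sample \emph{regular} if $\norm{X}_{\rm op}\le3\sqrt n$ and at least half of the inputs are typical. By (\ref{eq:ds}) and Markov's inequality, a given input is typical with probability at least $1-e^{-cd}$, and the sample is regular with such a probability too. A regular sample has $\Ncal\subseteq B(4\sqrt n)$, and $\Rad(\Ncal)\le4\sqrt{d/n}$ by the contraction inequality.

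\section{Convex Training Methods as Semidefinite Programs}

A set has \emph{size at most $R$} if it is an affine image of $\{s\in\reals^p:M(s)\succeq0\}$, where $p$ is arbitrary and $M$ is an affine map into the symmetric $R\times R$ matrices. Linear equations and auxiliary variables are free. A polyhedron with $R$ inequalities has size at most $R$, and a ball in $\reals^n$ has size at most $n+1$. Sizes add under intersections and Minkowski sums.

\subsection{Relaxing the Set of Neurons}

A \emph{relaxation} is a set of finite size that contains $\Ncal$. Its description may be any function of $X$. The $d$-dimensional and $(n+d)$-dimensional programs of \cite[Section 6]{bach} are of this kind, after rescaling by a factor of order $\max_i\norm{x_i}$.

Brute force gives another example. Take the convex hull of the neurons in an $\epsilon$-net of the parameters, and add $B(4\epsilon\sqrt n)$. On a regular sample this is a relaxation with
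\begin{equation}\label{eq:net}
\text{size at most }(C/\epsilon)^{d+1}+n+1\qquad\text{and}\qquad\Rad(K)\le4\sqrt{d/n}+4\epsilon .
\end{equation}

\subsection{Regularizing the Predictions}

Given labels $y\in\reals^n$, many methods return the fitted values
\begin{equation}\label{eq:prox}
\hat v(y)=\arg\min_{v\in\reals^n}\ \tfrac12\norm{y-v}^2+\Phi(v),
\end{equation}
where $\Phi:\reals^n\to\reals\cup\{\infty\}$ is proper, closed and convex. The penalty may depend on $X$, but not on $y$. Its size is defined as the size of its epigraph. Kernel ridge regression has size at most $n+1$ for any kernel, and the Lasso over $p$ features has size at most $2p+1$. Group Lasso and nuclear norm penalties, and the subsampled programs of \cite{pe,kp}, have size polynomial in $n$ and their number of variables.

\section{Small Linear Programs Achieve a Logarithmic Rate}

We begin with the positive result, which sets the benchmark for the next section.

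\begin{theorem}\label{thm:upper}
Let $n\le\exp(d^{1/4})$. With probability at least $1-1/d$, there is a relaxation $K\supseteq\conv(\pm\Ncal)$, described by at most $4n+1$ linear inequalities, with $\Rad(K)\le C\log d/\log n$.
\end{theorem}

Let $m$ be the largest even integer with $(3d)^m\le n^{1/4}$. If $m<36$, then $\log n\le C\log d$, and on a regular sample the $\ell_1$ ball of radius $4n$ suffices. So assume $m\ge36$. Then $c\log n/\log d\le m\le\log n\le d$, and $\mu:=\sqrt m/6\ge1$. The proof has three steps.

\subsubsection*{Step 1: Smoothing Changes a Neuron by $O(1/m)$ on Average}

Let $Y$ have density $q(u)\propto(\sin(u/4)/u)^4$. It has finite variance, and its characteristic function is supported in $[-1,1]$. By Fourier inversion, $q$ and all its derivatives are bounded by $1$. Define
\[
f(u)=\E[u+Y/\mu]_+,\qquad e(u)=f(u)-[u]_+=\E\big[Y/\mu-|u|\big]_+ .
\]
Then $0\le e\le C$, and $\int e=\E Y^2/(2\mu^2)\le C/m$. The superlevel sets of $e$ are intervals.

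Slabs in $\reals^d$ have VC dimension $O(d)$. Hence, with probability at least $1-e^{-d}$, their empirical and Gaussian measures differ by at most $C\sqrt{d/n}$ (see \cite[Section 8.3]{vershynin}, with the bounded differences inequality). Integrating over the levels of $e$ gives, for all unit vectors $w$ and all $b\in\reals$,
\begin{equation}\label{eq:smooth}
\frac1n\sum_ie(\inner{w,x_i}+b)\le\frac Cm+C\sqrt{\frac dn}\le\frac Cm .
\end{equation}

\subsubsection*{Step 2: A Smoothed Neuron is Close to a Polynomial}

Since $f''(u)=\mu q(\mu u)$, we have $|f^{(m)}|\le\mu^m$. Let $p_b$ be the Taylor polynomial of degree $m-1$ of $u\mapsto f(u+b)$ at zero. Then
\begin{equation}\label{eq:taylor}
|f(u+b)-p_b(u)|\le\mu^mu^m/m! .
\end{equation}
The tensor $\frac1n\sum_ix_i^{\otimes m}-\E x_1^{\otimes m}$ has expected squared Euclidean norm at most $\E\norm{x_1}^{2m}/n\le(3d)^m/n\le n^{-3/4}$. So with probability at least $1-n^{-3/4}$ its norm is at most $1$. In that case $\frac1n\sum_i\inner{w,x_i}^m\le2m^{m/2}$ for all unit $w$, and therefore
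\begin{equation}\label{eq:poly}
\frac1n\sum_i\big|f(\inner{w,x_i}+b)-p_b(\inner{w,x_i})\big|\le\frac{2(m/6)^m}{m!}\le2^{1-m}.
\end{equation}

\subsubsection*{Step 3: Building the Linear Program}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
With probability at least $1-1/d$, the events of both steps hold and all inputs are typical. Let $V\subseteq\reals^n$ be the space of evaluations on the sample of polynomials of degree below $m$. Then $\dim V\le(d+1)^m\le n^{1/4}$.

A neuron $v\in\Ncal$ with $w=0$ is constant. Any other equals $\norm w$ times a neuron with a unit weight vector and some real bias. By (\ref{eq:smooth}) and (\ref{eq:poly}), in both cases there is $P\in V$ with $\norm{v-P}_1\le Cn/m$. By (\ref{eq:taylor}), it satisfies $|P_i|\le v_i+C+d^{m/2}\le d^m$. Thus the symmetric convex set
\[
K=\big(V\cap[-d^m,d^m]^n\big)+\{u:\norm u_1\le Cn/m\}
\]
contains $\Ncal$. It is described by $2n+(2n+1)$ inequalities. The projection of $\xi$ onto $V$ has expected norm at most $\sqrt{\dim V}$, so
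\[
\Rad(K)\le d^m\sqrt{\dim V/n}+C/m\le n^{-1/8}+C/m\le C/m.\qedhere
\]
\end{proof}

\section{Limitations of Semidefinite Relaxations}\label{sec:lower}

We now show that far larger programs do no better. For a fixed sample, we construct random labels $z\in\{\pm1\}^n$ that correlate with a network, so that $h_K(z)$ is large. We then transfer this to uniform labels.

Write $z^T=\prod_{i\in T}z_i$. We call $z$ \emph{$t$-wise uniform} if $\E z^T=0$ whenever $0<|T|\le t$, and \emph{almost $t$-wise uniform} if
\[
\sum_{0<|T|\le t}|\E z^T|\le1 .
\]

\subsection{Warm up: Ellipsoids}

A ball in a kernel space restricts to an ellipsoid $K=\{Mu:\norm u\le1\}$, for which $h_K(y)=\norm{M^\top y}$. If $z$ is $2$-wise uniform, then
\[
\E h_K(z)\le\big(\E\norm{M^\top z}^2\big)^{1/2}=\big(\E\norm{M^\top\xi}^2\big)^{1/2}\le C\,\E h_K(\xi),
\]
by the Khintchine--Kahane inequality. Second moments are enough for kernels because $h_K^2$ is a quadratic. For general relaxations we need higher moments, but not many of them.

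\subsection{Relaxations of Subexponential Size}

\begin{theorem}\label{thm:tight}
Let $n\le\exp(d^{1/4})$. With probability at least $1-1/d$, every relaxation $K$ of size at most $5\exp(d^{1/4})$ satisfies $\Rad(K)\ge c\log d/\log n$.
\end{theorem}

The proof uses three propositions. The first extends the warm up, and is proved in Appendix \ref{app:fool}.

\begin{proposition}\label{prop:fool}
Let $K\subseteq\{v\in\reals^n:\norm v_1\le L\}$ contain $0$ and have size at most $R$. Let $z$ be almost $t$-wise uniform, with $m=\lfloor t/4\rfloor\ge1$, and let $0<\eta\le1/2$. Then
\[
\E h_K(\xi)\ge\tfrac12\rho\,\E h_K(z)-2LR\eta
\]
holds with $\rho=\eta^{10/m}/(C\log(1/\eta))$. If $m\ge C\log^{5/2}(1/\eta)$, it also holds with $\rho=1/4$.
\end{proposition}

The second is where the sawtooth of \cite{ys} enters. Fix the constant $\kappa=e^{-8}/(16\sqrt{2\pi})$. Let $g\sim N(0,I_d)$ and $w=g/(2\sqrt d)$. For an integer $a\ge1$, we say that $z$ \emph{has frequency $a$} if it is coupled with $w$ so that, almost surely,
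\[
\big|\E[z_i\mid w]-\tfrac12\sin(\pi a\inner{w,x_i})\big|\le\kappa\qquad\text{for all }i.
\]

\begin{proposition}\label{prop:saw}
Fix a regular sample and $R\ge n$. Suppose that some almost $t$-wise uniform $z$ has frequency $a\le R$. Then every relaxation $K$ of size at most $R$ satisfies:
\begin{enumerate}
\item $\Rad(K)\ge c/a^2$, if $t\ge C\log^{5/2}R$.
\item $\Rad(K)\ge cR^{-400/t}/(a^2\log R)$, if $t\ge80$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $K'=(K-K)\cap B(4\sqrt n)$. It has size at most $4R$, and $\Rad(K')\le2\Rad(K)$. Since $0\in\Ncal$, it contains $\conv(\pm\Ncal)$.

Let $\psi$ vanish outside $[-1,1]$, and inside this interval let it interpolate $\sin(\pi au)$ linearly between the multiples of $1/(2a)$. Its slope changes by $2a$ in absolute value at $\pm1$, and by $4a$ at each of its $2a$ peaks. Hence
\[
\psi(u)=\sum_\ell c_\ell[u+b_\ell]_+,\qquad|b_\ell|\le1,\qquad\sum_\ell|c_\ell|\le12a^2 .
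\]
It follows that the vector $v$ with $v_i=\mathbf 1\{\norm w\le1\}\,\psi(\inner{w,x_i})/(12a^2)$ lies in $K'$. We also have $|\psi|\le1$, $\int\psi^2=2/3$, and $\psi(u)\sin(\pi au)\ge\psi(u)^2$. Therefore
\[
12a^2\,\E[z_iv_i]\ge\tfrac12\E\big[\psi(\inner{w,x_i})^2\,\mathbf 1\{\norm w\le1\}\big]-\kappa .
\]
If $x_i$ is typical, then $\inner{w,x_i}$ has standard deviation in $[1/4,1]$, so its density on $[-1,1]$ is at least $16\kappa$. Since $\Pr(\norm w>1)\le e^{-d/2}$, the expectation on the right is then at least $32\kappa/3-e^{-d/2}\ge8\kappa$. For the other inputs it is nonnegative. Summing over $i$ gives
\[
\E h_{K'}(z)\ge\E\inner{z,v}\ge\frac{\kappa n}{12a^2}.
\]
Apply Proposition \ref{prop:fool} to $K'$, with $L=4n$ and $\eta=R^{-8}$, to get
\[
2\Rad(K)\ge\frac{\kappa\rho}{24a^2}-32R^{-7}.
\]
For item 1 take $\rho=1/4$. For item 2 take $\rho=R^{-80/m}/(C\log R)$, and note that $m\ge\max\{20,t/5\}$. In both cases the first term is at least $cR^{-6}/\log R$. As $R\ge d^2$ is large, this is more than twice $32R^{-7}$, and the claims follow.
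\end{proof}

It remains to obtain independence at the lowest possible frequency. The third proposition, proved in Appendix \ref{app:sine}, does so by correcting the sine slightly.

\begin{proposition}\label{prop:sine}
For an integer $j\ge1$, let $\mathcal F_j$ be the set of measurable $\phi:\reals\to[-1,1]$ that are orthogonal, under $N(0,1)$, to all polynomials of degree below $j$.
\begin{enumerate}
\item If $\nu\ge C\sqrt j$, then some $\phi\in\mathcal F_j$ satisfies $|\phi(u)-\frac12\sin(\nu u)|\le\kappa$ for all $u$.
\item Let $\phi_1,\dots,\phi_s\in\mathcal F_j$, and let $(g_1,\dots,g_s)\sim N(0,\Sigma)$, where $\norm{\Sigma-I}_{\rm op}\le\gamma/4$ and $\gamma\le1$. Then $|\E\prod_i\phi_i(g_i)|\le(2\gamma^{j/2})^s$.
\end{enumerate}
\end{proposition}

Small subsets of a Gaussian sample are orthogonal up to an error $\gamma=d^{-\Omega(1)}$. Each factor in a product of labels thus contributes $d^{-\Omega(j)}$. This outweighs the $n$ choices of its index once $j$ is of order $\log n/\log d$.

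\begin{proof}[Proof of Theorem \ref{thm:tight}]
Let $R=5\exp(d^{1/4})$ and $t=\lceil C\log^{5/2}R\rceil=O(d^{5/8})$. Put $u_i=x_i/\norm{x_i}$, and let $\Sigma_T$ be the Gram matrix of $(u_i)_{i\in T}$.

There are at most $n^t$ nonempty sets $T$ with $|T|\le t$. Apply (\ref{eq:ds}) to each of them, with $y^2=2(t+1)\log n=O(d^{7/8})$. With probability at least $1-2/n$, all the corresponding submatrices of $X/\sqrt d$ have singular values $1\pm O(d^{-1/16})$. Taking $|T|=1$ shows that $\norm{x_i}/\sqrt d=1\pm O(d^{-1/16})$ for every $i$. Hence all inputs are typical, and
\[
\norm{\Sigma_T-I}_{\rm op}\le\gamma/4\quad\text{for all }|T|\le t,\qquad\text{where }\gamma=d^{-1/20}.
\]
Fix a regular sample with these properties.

Let $j=\lceil80\log n/\log d\rceil$, so that $\gamma^{j/2}\le n^{-2}$. Let $a=\lceil C'\sqrt j\rceil$ for a large constant $C'$, and set $\nu_i=\pi a\norm{x_i}/(2\sqrt d)\ge\pi a/4$. Item 1 of Proposition \ref{prop:sine} gives a function $\phi_i\in\mathcal F_j$ for each $\nu_i$. Given $g$, draw the signs $z_i$ independently, with means $\phi_i(\inner{g,u_i})$. Since $\nu_i\inner{g,u_i}=\pi a\inner{w,x_i}$, the vector $z$ has frequency $a$. By item 2,
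\[
\sum_{0<|T|\le t}|\E z^T|=\sum_{0<|T|\le t}\Big|\E\prod_{i\in T}\phi_i(\inner{g,u_i})\Big|\le\sum_{s\ge1}n^s(2n^{-2})^s\le1 .
\]
Item 1 of Proposition \ref{prop:saw} now gives $\Rad(K)\ge c/a^2\ge c\log d/\log n$.
\end{proof}

\subsection{Arbitrary Sizes and Arbitrarily Large Samples}

In very large samples, some small subsets of inputs are far from orthogonal. A higher frequency compensates for this.

\begin{theorem}\label{thm:all}
With probability at least $1-1/d$, for every $R\ge n$, every relaxation $K$ of size at most $R$ satisfies
\[
\Rad(K)\ge\frac c{d^2}\,e^{-C\Gamma},\qquad\text{where }\Gamma=\sqrt{\frac{\log n\,\log R}{d}} .
\]
\end{theorem}

\begin{proof}
Let $i\in T$, where $|T|=s\le d/2$. The squared distance from $x_i$ to the span of the other inputs in $T$ is $\chi^2_q$, with $q=d-s+1\ge d/2$. The Chernoff bound gives $\Pr(\chi_q^2\le\epsilon q)\le(e\epsilon)^{q/2}$ for $\epsilon<1$. For $\epsilon=n^{-8s/d}/e$ this is at most $n^{-2s}$, and there are at most $n^s$ pairs $(i,T)$ for each $s$. So with probability at least $1-2/n$, all these squared distances are at least $(d/6)\,n^{-8|T|/d}$. Fix a regular sample with this property.

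Suppose first that $R>n^{d/100}$, so that $\Gamma\ge(\log n)/10$. The set $\Ncal$ contains $0$ and the all-ones vector. Hence $\Rad(K)\ge c/\sqrt n$, which suffices.

Otherwise, let $t=\lfloor\sqrt{d\log R/\log n}\rfloor$. Then $80\le t\le d/10$. Set
\[
a=\big\lceil\sqrt{5t\log n}\;n^{4t/d}\big\rceil\le n .
\]
Given $w$, draw the signs $z_i$ independently, with means $\frac12\sin(\pi a\inner{w,x_i})$. Fix $T$ with $0<|T|\le t$, and fix $i\in T$. Conditionally on $(\inner{w,x_\ell})_{\ell\in T\setminus\{i\}}$, the variable $\inner{w,x_i}$ is Gaussian with variance at least $n^{-8t/d}/24$. A Gaussian $Z$ of variance $\sigma^2$ satisfies $|\E\sin(\omega Z)|\le e^{-\omega^2\sigma^2/2}$. Thus
\[
|\E z^T|\le\exp\big(-\pi^2a^2n^{-8t/d}/48\big)\le n^{-t},
\]
and $z$ is almost $t$-wise uniform.

Our choice of $t$ gives $t\log n\le d\Gamma$ and $(\log R)/t\le2\Gamma$, so $a^2\le20d\Gamma e^{8\Gamma}$. Also $\log R\le d\Gamma^2$. Item 2 of Proposition \ref{prop:saw} yields $\Rad(K)\ge ce^{-808\Gamma}/(d^2\Gamma^3)$, and $\Gamma^3\le e^{3\Gamma}$.
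\end{proof}

\begin{remark}
If $\Rad(K)\le\epsilon\le d^{-3}$, the theorem forces $\log n\,\log R\ge cd\log^2(1/\epsilon)$. With $n=\mathrm{poly}(1/\epsilon)$ examples, this means $R\ge(1/\epsilon)^{\Omega(d)}$. In that regime the brute-force relaxation (\ref{eq:net}) is optimal, up to the constant in the exponent.
\end{remark}

\subsection{General Convex Regularizers}

A regularizer need not come from a relaxation, since it may accept some bias in return for lower variance. We now show that this freedom does not help. For the estimator (\ref{eq:prox}), define the worst-case error on a single neuron with random sign noise:
\[
\mathrm{err}(\Phi)=\max_{v^*\in\Ncal}\ \frac1n\,\E_\xi\norm{\hat v(v^*+\xi)-v^*}^2 .
\]
For comparison, least squares over $\conv(\Ncal)$ satisfies $\norm{\hat v-v^*}^2\le\inner{\xi,\hat v-v^*}$. Its error is therefore at most $\Rad(\Ncal)\le4\sqrt{d/n}$ on a regular sample.

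\begin{theorem}\label{thm:reg}
With probability at least $1-3/d$, for every $R\ge n$, every proper closed convex $\Phi$ of size at most $R$ satisfies
\[
\mathrm{err}(\Phi)\ge\frac c{d^4}\exp\Big(-C\sqrt{\tfrac{\log n\,\log R}{d}}\Big).
\]
If $R\le\exp(d^{1/4})$, it also satisfies $\mathrm{err}(\Phi)\ge c(\log d/\log n)^2$.
\end{theorem}

\begin{proof}
Fix a regular sample and write $\mathrm{err}(\Phi)=\delta^2$. We may assume $\delta\le1$. We construct a relaxation of size at most $R+2n+2\le5R$ whose Rademacher complexity is at most $11\delta$. The result then follows from Theorems \ref{thm:tight} and \ref{thm:all}.

Both the minimizer and the minimum in (\ref{eq:prox}) are continuous in $y$, so $\Phi(\hat v(y))$ is continuous too. Hence $\lambda=\max_{v^*\in\Ncal}\E\,\Phi(\hat v(v^*+\xi))$ is finite and attained. Define
\[
K_0=\{v:\Phi(v)\le\lambda\}\cap B(5\sqrt n),\qquad K=K_0+B(\delta\sqrt n).
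\]
For each $v^*\in\Ncal$, Jensen's inequality shows that $\bar v=\E\,\hat v(v^*+\xi)$ has $\Phi(\bar v)\le\lambda$ and $\norm{\bar v-v^*}\le\delta\sqrt n$. So $\bar v\in K_0$ and $v^*\in K$. Thus $K$ is a relaxation of the stated size.

Now let $v^*$ attain $\lambda$. Write $\hat v=\hat v(v^*+\xi)$ and $\Delta=\hat v-v^*$. By optimality, $\xi-\Delta$ is a subgradient of $\Phi$ at $\hat v$. For every $v\in K_0$, this gives $\inner{\xi-\Delta,v-v^*-\Delta}\le\lambda-\Phi(\hat v)$, and hence
\[
\inner{\xi,v-v^*}\le\lambda-\Phi(\hat v)+\inner{\xi,\Delta}+\inner{\Delta,v-v^*}\le\lambda-\Phi(\hat v)+10\sqrt n\,\norm\Delta .
\]
Take the supremum over $v$, and then the expectation. We get $\Rad(K_0)\le10\delta$, so $\Rad(K)\le11\delta$.
\end{proof}

\appendix
\section*{Appendices}

\section{Corrected Sines are Almost Independent}\label{app:sine}

Item 2 below is a variant of classical moment bounds for functions of high Hermite rank \cite{taqqu}.

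\begin{proof}[Proof of Proposition \ref{prop:sine}]
For item 1, let $G\sim N(0,1)$, and let $H_\ell$ be the orthonormal Hermite polynomials. Then $|\E H_\ell(G)e^{\mathrm i\nu G}|^2=e^{-\nu^2}\nu^{2\ell}/\ell!$. The sum of these numbers over $\ell<j$ is at most
\[
2^je^{-\nu^2}\sum_{\ell\ge0}(\nu^2/2)^\ell/\ell!=2^je^{-\nu^2/2}.
\]
A polynomial $p$ of degree below $j$ satisfies $\norm p_4\le3^{j/2}\norm p_2$, by Gaussian hypercontractivity \cite{od}. H\"older's inequality $\norm p_2^3\le\norm p_1\norm p_4^2$ then gives $\norm p_2\le3^j\norm p_1$. By Cauchy--Schwarz,
\[
\big|\E\,p(G)\tfrac12\sin(\nu G)\big|\le5^je^{-\nu^2/4}\norm p_1\le\kappa\norm p_1
\]
when $\nu\ge C\sqrt j$. By Hahn--Banach, this linear functional of $p$ extends to Gaussian $L_1$ with norm at most $\kappa$. It is therefore represented by a function $\chi$ with $|\chi|\le\kappa$. Take $\phi(u)=\frac12\sin(\nu u)-\chi(u)$.

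For item 2, let $F=I-\Sigma^{-1}$, so that $\norm F_{\rm op}\le\gamma/2$. With $y\sim N(0,I_s)$, a change of measure gives
\[
\E\prod_i\phi_i(g_i)=(\det\Sigma)^{-1/2}\sum_{\ell\ge0}\frac1{\ell!}\,\E\Big[\big(\tfrac12y^\top Fy\big)^\ell\prod_i\phi_i(y_i)\Big].
\]
The expansion is justified because $|\frac12y^\top Fy|\le\gamma\norm y^2/4$ and $\E e^{\norm y^2/4}=2^{s/2}$. If $2\ell<js$, every monomial of $(y^\top Fy)^\ell$ has degree below $j$ in some variable, so the $\ell$-th term vanishes. The remaining terms sum to at most $\gamma^{js/2}2^{s/2}$ in absolute value. Finally, $(\det\Sigma)^{-1/2}\le2^{s/2}$.
\end{proof}

\section{Bounded Independence and Small Semidefinite Programs}\label{app:fool}

For a matrix-valued function $F$ on $\{\pm1\}^n$, write $\norm F_p=(\E\norm{F(\xi)}_{\rm F}^p)^{1/p}$. The noise operator $T_r$ multiplies the Fourier coefficient $\hat F(S)$ by $r^{|S|}$. For $r\in[0,1]$, it averages $F$ over the process that keeps each coordinate with probability $r$ and resamples it otherwise. It therefore preserves positive semidefiniteness, and increases neither norms nor degrees.

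We first factor the slack of $K$. We then show that, after noise, one factor is close to a positive semidefinite polynomial of low degree. The factorization is standard \cite{gpt}, and the rescaling is in the spirit of \cite{bdp}.

\begin{lemma}\label{lem:factor}
For $K$ as in Proposition \ref{prop:fool}, there are matrices $A(y),D(v)\succeq0$, for $y\in\{\pm1\}^n$ and $v\in K$, such that
\[
h_K(y)-\inner{y,v}=\inner{A(y),D(v)},\qquad\tr A(y)\le1,\qquad\tr D(v)\le2LR .
\]
\end{lemma}

\begin{proof}
Write $K=\pi(\mathcal S)$, where $\mathcal S=\{s:M(s)\succeq0\}$ and $\pi$ is affine. Restrict $s$ to the affine hull of $\mathcal S$, and restrict $M(s)$ to the sum of the ranges of the matrices in $M(\mathcal S)$. This leaves $\mathcal S$ unchanged, and an average of finitely many of its points is now strictly feasible.

By strong duality, for each $y$ there is $A(y)\succeq0$ such that $\inner{y,\pi(s)}+\inner{A(y),M(s)}$ has supremum $h_K(y)$ over the affine hull. An affine function that is bounded above is constant. So the identity holds with $D(v)=M(s)$, for any preimage $s\in\mathcal S$ of $v$.

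Compress all matrices to the sum of the ranges of the $A(y)$. If this space is trivial, zero matrices prove the lemma. Otherwise, let $\bar A\succ0$ maximize the determinant over the convex hull of the $A(y)$. First-order optimality gives $\tr(\bar A^{-1}A(y))\le R$. Also $\inner{\bar A,D(v)}\le2L$, since it is an average of slacks. Replace $A(y)$ by $\bar A^{-1/2}A(y)\bar A^{-1/2}/R$, and $D(v)$ by $R\bar A^{1/2}D(v)\bar A^{1/2}$.
\end{proof}

\begin{lemma}\label{lem:third}
Let $Z\succeq0$ be a bounded random matrix, and let $V=\E Z-(\E\sqrt Z)^2$. Then $0\preceq V\preceq\E Z$ and $\norm V_{\rm F}^2\le\frac13\E\norm Z_{\rm F}^2$.
\end{lemma}

\begin{proof}
Let $Z'$ be an independent copy of $Z$. Put $\Delta=\sqrt Z-\sqrt{Z'}$ and $S=\sqrt Z+\sqrt{Z'}$. Then $V=\frac12\E\Delta^2\succeq0$, and $V\preceq\E Z$ by definition.

As in \cite{ps}, use $Z-Z'=\frac12(\Delta S+S\Delta)$ and $S\succeq\pm\Delta$. In an eigenbasis of $\Delta$, they give $|(Z-Z')_{ii}|=|\Delta_{ii}|S_{ii}\ge\Delta_{ii}^2$. Hence $\norm{\Delta^2}_{\rm F}\le\norm{Z-Z'}_{\rm F}$. By Jensen's inequality,
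\[
2\norm V_{\rm F}^2\le\tfrac12\E\norm{Z-Z'}_{\rm F}^2=\E\norm Z_{\rm F}^2-\norm{\E Z}_{\rm F}^2\le\E\norm Z_{\rm F}^2-\norm V_{\rm F}^2.\qedhere
\]
\end{proof}

The next lemma is a known type of heat-smoothing estimate \cite{mn,ei}. It rests on a case of Weissler's inequality \cite{weissler}, which we verify directly.

\begin{lemma}\label{lem:L4}
Let $k\ge2$, $r=1-1/k$ and $\theta=(2k)^{-3/2}$. For every $m\ge1$ and every $Q$ with real symmetric values, there is $H$ of degree at most $m$, with real symmetric values, such that $\norm{T_rQ-H}_4\le\theta^{-1}e^{-\theta m}\norm Q_4$.
\end{lemma}

\begin{proof}
Let $\zeta=p+\mathrm iq$ satisfy $2|q|<\sqrt3(1-|\zeta|^2)$, which is equivalent to $|\arg\frac{1+\zeta}{1-\zeta}|<\pi/3$. We claim that $T_\zeta$ is a contraction on complex scalar $L_4$. For $a\ge0$ and $b\in\mathbb C$,
\[
\tfrac12\big(|a+b|^4+|a-b|^4\big)=a^4+|b|^4+2a^2\big(3(\mathrm{Re}\,b)^2+(\mathrm{Im}\,b)^2\big).
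\]
In the coordinates $(\sqrt3\,\mathrm{Re}\,b,\mathrm{Im}\,b)$, multiplication by $\zeta$ has determinant $|\zeta|^2$ and squared Frobenius norm $2|\zeta|^2+\frac43q^2$. Its singular values thus satisfy $s_1s_2<1$ and
\[
(1-s_1^2)(1-s_2^2)=(1-|\zeta|^2)^2-\tfrac43q^2>0 .
\]
So both are below $1$, and replacing $b$ by $\zeta b$ does not increase the fourth moment above. By rotation, this holds for complex $a$ too. Applying it to one coordinate at a time proves the claim.

Define $\zeta(y)$ on the unit disc by $\frac{1+\zeta(y)}{1-\zeta(y)}=\big(\frac{1+y}{1-y}\big)^{2/3}$, and expand $T_{\zeta(y)}=\sum_\ell y^\ell U_\ell$. Since $\zeta(0)=0$ and $\zeta$ has real Taylor coefficients, $U_\ell$ is a real Fourier multiplier that vanishes above degree $\ell$. By the claim and Cauchy's estimate, $\norm{U_\ell}_{4\to4}\le1$.

The point $y_0\in(0,1)$ with $\zeta(y_0)=r$ satisfies $1-y_0\ge(\frac{1-r}{1+r})^{3/2}\ge\theta$. Hence $U=\sum_{\ell\le m}y_0^\ell U_\ell$ has $\norm{T_r-U}_{4\to4}\le\theta^{-1}e^{-\theta m}$. This bound extends to matrix-valued functions, because $\norm M_{\rm F}^4=\frac13\E\inner{W,M}^4$ for a standard Gaussian matrix $W$. Take $H=UQ$.
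\end{proof}

\begin{lemma}\label{lem:approx}
Suppose $A(y)\succeq0$ and $\tr A(y)\le1$ for all $y$. Let $m\ge1$ and $0<\eta\le1/2$. There are $\rho\ge\eta^{10/m}/(C\log(1/\eta))$ and a function $P$ of degree at most $2m$, with $P(y)\succeq0$ for all $y$, such that $\norm{T_\rho A-P}_2\le\eta$. If $m\ge C\log^{5/2}(1/\eta)$, one can take $\rho\ge1/4$.
\end{lemma}

\begin{proof}
Let $k=\lceil2\log(2/\eta)\rceil$ and $r=1-1/k$, so that $r^k\ge1/4$. Starting from $A_0=A$, define
\[
Q_j=\sqrt{A_{j-1}},\qquad G_j=T_rQ_j,\qquad A_j=T_rA_{j-1}-G_j^2 .
\]
Lemma \ref{lem:third}, applied at each point of the cube, gives $0\preceq A_j\preceq T_rA_{j-1}$ and $\norm{A_j}_2^2\le\frac13\norm{A_{j-1}}_2^2$. In particular, $\norm{Q_j(y)}_{\rm F}\le1$ everywhere. Telescoping,
\begin{equation}\label{eq:peel}
T_{r^k}A=\sum_{j=1}^kT_{r^{k-j}}(G_j^2)+A_k,\qquad\norm{A_k}_2\le3^{-k/2}\le\eta/2 .
\end{equation}
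We approximate each square using
\begin{equation}\label{eq:sq}
\norm{G^2-H^2}_2\le\norm{G-H}_4\big(\norm G_4+\norm H_4\big).
\end{equation}

\emph{Large $m$.} If $m\ge C\log^{5/2}(1/\eta)$, Lemma \ref{lem:L4} gives symmetric $H_j$ of degree at most $m$ with $\norm{G_j-H_j}_4\le\eta/(6k)$. Then $\norm{G_j^2-H_j^2}_2\le\eta/(2k)$. Take $\rho=r^k$ and $P=\sum_jT_{r^{k-j}}(H_j^2)$.

\emph{General $m$.} Let $\beta=3(4k/\eta)^{2/m}$ and $\lambda=1/(k\beta)$. Form a random restriction $G$ of $G_j$: leave each coordinate free with probability $\lambda$, and fix the others uniformly at random. Then $T_\lambda(G_j^2)=\E G^2$. Let $H$ be the truncation of $G$ to degree $m$, and put $W=\sum_S\beta^{|S|}\norm{\hat G(S)}_{\rm F}^2$.

Bonami's inequality \cite{od} states that $\norm F_4^2\le\sum_S3^{|S|}\norm{\hat F(S)}_{\rm F}^2$. (The matrix case follows from the scalar case by the triangle inequality in $L_2$.) Thus $\norm G_4,\norm H_4\le\sqrt W$ and $\norm{G-H}_4\le(3/\beta)^{m/2}\sqrt W$. Averaging over the restriction,
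\[
\E W=\sum_Sr^{2|S|}\big(1+\lambda(\beta-1)\big)^{|S|}\norm{\hat Q_j(S)}_{\rm F}^2\le1,
\]
because $r^2(1+1/k)\le1$. By (\ref{eq:sq}), the function $P_j=\E H^2\succeq0$ satisfies
\[
\norm{T_\lambda(G_j^2)-P_j}_2\le2(3/\beta)^{m/2}=\eta/(2k).
\]
Apply $T_\lambda$ to (\ref{eq:peel}), and take $\rho=\lambda r^k$ and $P=\sum_jT_{r^{k-j}}P_j$. Since $4k\le\eta^{-4}$, we have $\rho\ge\eta^{10/m}/(12k)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fool}]
We first make $z$ exactly $t$-wise uniform, as in \cite{agm}. For each $T$ with $0<|T|\le t$, add to the law of $z$ a mass $|\E z^T|$, spread uniformly over $\{y:y^T=-\mathrm{sign}(\E z^T)\}$. This cancels the moment indexed by $T$ and changes no other nonconstant moment. The total mass is at most $2$. After normalizing, we get a $t$-wise uniform $z'$. Since $h_K\ge0$, it satisfies $\E h_K(z')\ge\frac12\E h_K(z)$.

Take $A,D$ from Lemma \ref{lem:factor}, and $\rho,P$ from Lemma \ref{lem:approx}. Let $\Lambda$ denote $T_\rho$ followed by truncation to degree $2m$. Then $\Lambda A=P+F$, where $F$ has degree at most $2m$ and $\norm F_2\le\eta$. Apply $\Lambda$ in the variable $y$ to the factorization, with $v$ fixed. For all $y$ and all $v\in K$, we obtain
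\[
(\Lambda h_K)(y)-\rho\inner{y,v}=\inner{P(y)+F(y),D(v)}\ge-2LR\,\norm{F(y)}_{\rm F}.
\]
Optimizing over $v$ gives the pointwise inequality
\[
(\Lambda h_K)(y)\ge\rho\,h_K(y)-2LR\,\norm{F(y)}_{\rm F}.
\]
The functions $\Lambda h_K$ and $\norm{F(\cdot)}_{\rm F}^2$ have degree at most $4m\le t$, so their means under $z'$ and $\xi$ agree. Hence $\E(\Lambda h_K)(z')=\E h_K(\xi)$ and $\E\norm{F(z')}_{\rm F}\le\eta$. Averaging the pointwise inequality over $y=z'$ completes the proof.
\end{proof}

\end{document}
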